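\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\db}{\bar\delta}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hm}{\widehat\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\seeapp}{\noindent{\bf Proof:} Given in Section \ref{sec:app}.\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\title{\bf Robust estimation of finely shaped scatter matrices under simultaneous cellwise and casewise contamination}
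\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well a $p$-variate normal distribution can be estimated, relative to its own covariance matrix, when a fraction $\eps$ of the cells and a fraction $\delta$ of the cases are both contaminated. The bias can be bounded over all covariance matrices if and only if $\delta/(1-\delta)<(1-\eps)^p-\eps^p$. Beyond this frontier the damage can still be confined. We give a polynomial-time estimator that tolerates constant $\eps$ and $\delta$ in every dimension. For every covariance matrix it has small relative error down to a scale set by how well the variables predict one another, and the condition number plays no role. For random eigenvectors and arbitrary eigenvalues, it is accurate outside a small fraction of directions, and some such fraction is unavoidable.
\end{abstract}

\section{Introduction}

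A scatter matrix is often used through its inverse. Mahalanobis distances, regression coefficients and discriminant rules all depend on the directions in which the data vary least. An estimate $\hS$ of $\Sigma$ should therefore be judged by a relative measure, such as the likelihood ratio test (LRT) distance
\[
D(\hS,\Sigma)=\tr(\hS\Sigma^{-1})-\log|\hS\Sigma^{-1}|-p .
\]
Agostinelli, Leung, Yohai and Zamar (2015) called for \emph{global-robust} estimators, which resist both outlying cells and outlying cases, and used $D$ to compare them. They observed that pairwise estimators fail on finely shaped data, and that a large condition number also hurts their own two-step procedure. Their theory covers the uncontaminated model. This article asks what can be guaranteed, in relative error, when both kinds of outliers are present and $\Sigma$ is arbitrary.

\subsection*{Simultaneous contamination model}

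In the independent contamination model (ICM) of Alqallaf et al.\ (2009), a case is
\begin{equation}\label{eq:icm}
X=(I-B)Y+B\widetilde X .
\end{equation}
Here $Y\sim N_p(\mu,\Sigma)$, the diagonal matrix $B$ has independent Bernoulli$(\eps)$ entries, $\widetilde X$ has an arbitrary law, and the three are independent. The Tukey--Huber contamination model (THCM) replaces a fraction $\delta$ of the cases by arbitrary points. We combine the two in
\[
\mathscr G_{\eps,\delta}(\mu,\Sigma)=\{(1-\delta)H+\delta\widetilde H:\ H\text{ a law of the form \eqref{eq:icm}},\ \widetilde H\text{ arbitrary}\}.
\]

\subsection*{Finely shaped data}

Under THCM alone the shape of $\Sigma$ is irrelevant. Relative error bounds free of $p$ and of the condition number can be attained in polynomial time (Diakonikolas et al., 2019; Kothari and Steurer, 2017).

Less is known once cells are contaminated; Hubert, Raymaekers and Rousseeuw (2026) survey the field. Methods aimed at both kinds of outliers include those of Leung, Yohai and Zamar (2017), Centofanti, Hubert and Rousseeuw (2025) and Ghosh, Agostinelli and Basu (2026). The cellwise MCD (Raymaekers and Rousseeuw, 2024) has a high breakdown value, but imposes a lower bound on the smallest eigenvalue. The covariance error bounds of Loh and Tan (2018) and Pacreau and Lounici (2023) are in absolute norms, and converting them to relative error costs the condition number. Liu et al.\ (2021) show that linear relations among the variables help in estimating a mean.

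Singular $\Sigma$ is the subject of robust principal component analysis. The theorem of Cand\`es et al.\ (2011) allows a constant fraction of corrupted cells, at rank up to order $p/\log^2n$ and without outlying cases. The convex methods of Xu, Caramanis and Sanghavi (2012) and Chen et al.\ (2016) allow outlying cases, in a fraction of order at most one over the rank. These results need far fewer cases than ours and do not assume normality.

We obtain two results. The first is the exact set of pairs $(\eps,\delta)$ for which the LRT bias can be bounded over all $\Sigma$. The second, and main, result is an estimator that works far outside this set. To our knowledge it is the first polynomial-time estimator with a relative error guarantee at constant $\eps$ and $\delta$ that does not depend on the condition number.

Section \ref{sec:lim} gives the limits of global robustness. Section \ref{sec:est} defines the estimator and Section \ref{sec:acc} states its accuracy. Section \ref{sec:con} lists what remains open, and Section \ref{sec:app} contains the proofs. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\ip{A}{B}=\tr(A'B)$.

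\section{Limits of global robustness under THCM and ICM}\label{sec:lim}

Call functionals $(\hm,\hS)$ \emph{uniformly robust} at $(\eps,\delta)$ if
\[
D(\hS(H),\Sigma)+(\hm(H)-\mu)'\Sigma^{-1}(\hm(H)-\mu)
\]
is bounded over all $\mu$, all positive definite $\Sigma$ and all $H\in\mathscr G_{\eps,\delta}(\mu,\Sigma)$.

\begin{theorem}\label{thm:frontier}
Let $0\le\eps<1/2$ and $0\le\delta<1$. Uniformly robust functionals exist if and only if
\begin{equation}\label{eq:frontier}
\frac{\delta}{1-\delta}<(1-\eps)^p-\eps^p .
\end{equation}
When \eqref{eq:frontier} fails, the scatter term alone is unbounded.
\end{theorem}
\seeapp

Either kind of contamination alone can thus be tolerated up to one half. Together they interact: with $\eps=0.05$ and $p=100$, a fraction $\delta=0.006$ of outlying cases defeats every estimator. The upper bounds of order $1/p$ in Alqallaf et al.\ (2009) and Raymaekers and Rousseeuw (2023) concern restricted classes of estimators, such as equivariant ones. Theorem \ref{thm:frontier} has no such restriction.

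The failure can affect a positive fraction of all directions. Write $P_F$ for the orthogonal projection onto a subspace $F$.

\begin{proposition}\label{prop:many}
Let $1\le k\le\eps p/2$ and $\delta/(1-\delta)>e^{-\eps p/8}$. Let $F$ be a $k$-dimensional subspace in which no nonzero vector has $k$ zero coordinates, and put $\Sigma_\tau=I-P_F+\tau P_F$. For every functional $\hS$ and every $\kappa>1$, there are $\tau\in(0,1)$ and $H\in\mathscr G_{\eps,\delta}(0,\Sigma_\tau)$ such that at least $k/2$ eigenvalues of $\Sigma_\tau^{-1}\hS(H)$ lie outside $(1/\kappa,\kappa)$.
\end{proposition}
\seeapp

A uniformly random $F$ satisfies the hypothesis almost surely. For fixed $\eps$ and $\delta$ and large $p$, about $\eps p/4$ directions must therefore be given up. We next show that most of the others can be kept.

\section{A convex global-robust estimator}\label{sec:est}

The estimator alternates two steps.
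\begin{enumerate}[label=\bfseries Step \Roman*.,leftmargin=*]
\item \emph{Cleaning the cells.} Given case weights, one convex program fits the location and the square root of the scatter matrix, with a bounded score for each cell.
\item \emph{Down-weighting the cases.} A Lagrange multiplier of that program points to outlying cases, whose weights are reduced.
\end{enumerate}
The tuning constants are a cutoff $\lambda$, a trimming level $\db$, and an absolute constant $L$ fixed in Section \ref{sec:unif}.

\subsection{Step I: Cleaning the cells}

Let $\mathcal C$ be the cone of fully symmetric tensors $\Pi=(\Pi_{jklm})$ that are positive semidefinite as $p^2\times p^2$ matrices, and let $\tr\Pi$ be the trace of that matrix. For symmetric matrices $A,B$ and a vector $g$, put
\[
\Pi[A,B]=\sum\Pi_{jklm}A_{jk}B_{lm},\qquad \Pi(g)=\Pi[gg',gg'].
\]
By symmetry, $\Pi[uu',vv']\ge0$ and $\Pi[I,I]=\tr\Pi$. Hence $g\mapsto\Pi(g)$ is convex and nonnegative, and
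\begin{equation}\label{eq:Pi}
\Pi[A,A]\le\|A\|^2\tr\Pi\qquad\text{for }A\succeq0 .
\end{equation}

For weights $w\in[0,1]^n$, let $E_w$ denote the weighted average over the cases. We choose scores $g_1,\dots,g_n\in\R^p$ to maximize $E_w\,g'X$ subject to
\begin{equation}\label{eq:prog}
\|g_i\|_\infty\le\lambda,\quad E_wg=0,\quad E_wgg'\preceq I,\quad E_w\Pi(g)\le L\tr\Pi\ \ \text{for all }\Pi\in\mathcal C .
\end{equation}
Taking $\Pi=u^{\otimes4}$ shows that $E_w(u'g)^4\le L$ for every unit vector $u$. Introducing matrices $\Gamma_i\succeq g_ig_i'$, dualizing $\mathcal C$ and taking Schur complements turns \eqref{eq:prog} into a semidefinite program of size polynomial in $n$ and $p$. We treat such programs as solved exactly.

The point $g=0$ is strictly feasible, so Lagrange multipliers $m\in\R^p$, $M\succeq0$ and $\Pi\in\mathcal C$ exist. They minimize the convex function
\[
E_w\,\rho(X-m;M,\Pi)+\tfrac12\tr M+L\tr\Pi,
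\]
where
\begin{equation}\label{eq:rho}
\rho(x;M,\Pi)=\max_{\|g\|_\infty\le\lambda}\{g'x-\tfrac12g'Mg-\Pi(g)\}.
\end{equation}
Each $g_i$ with $w_i>0$ attains the maximum in \eqref{eq:rho} at $x=X_i-m$, and
\begin{equation}\label{eq:slack}
M(I-E_wgg')=0,\qquad E_w\Pi(g)=L\tr\Pi .
\end{equation}
If there are several solutions, any one may be used. The cleaned version of case $i$ is $m+Mg_i$, and $M$ estimates $\Sigma^{1/2}$.

With $p=1$ and $\Pi=0$ this is Proposal 2 of Huber (1964), apart from the consistency constant. With general $p$ and $\Pi=0$ it is a form of principal component pursuit (Cand\`es et al., 2011), written with a matrix concomitant scale as in Massias et al.\ (2018). The relaxed fourth moment condition is of the type used by Kothari and Steurer (2017). Here it is imposed on the bounded scores and not on the data.

\subsection{Step II: Down-weighting the cases}

Start with $w_i=1$ and run Step I. If $\Pi=0$, stop. Otherwise update the positive weights by
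\begin{equation}\label{eq:update}
w_i\leftarrow w_i\Bigl(1-\frac{\Pi(g_i)}{\max_{j:w_j>0}\Pi(g_j)}\Bigr).
\end{equation}
Stop if now $\sum w_i<(1-2\db)n$, and return to Step I if not. This is the filtering update of algorithmic robust statistics (Diakonikolas et al., 2019), with a new score. Every update sets a weight to zero, so at most $n$ programs are solved.

Among the solutions computed, take one with the smallest $\tr\Pi$ and define
\[
\hm=m,\qquad\hS=M^2 .
\]

\section{Accuracy of the estimator on contaminated data}\label{sec:acc}

Let $h(x)=x\log(e/x)$, which is increasing and concave on $[0,1]$. For a $p\times p$ matrix $Q$, let $\theta_k$ be the largest operator norm of a $k\times k$ submatrix of $I-Q$, with $\theta_0=0$. Given $K\ge1$, call $Q$ \emph{$K$-diffuse} if
\begin{equation}\label{eq:diffuse}
\theta_k\le K\sqrt{h(k/p)},\qquad k=1,\dots,p .
\end{equation}
The entries of $Q'x$ are residuals from predicting the cells of $x$ by $(I-Q)'x$. Condition \eqref{eq:diffuse}, a restricted isometry condition in the sense of Cand\`es and Tao (2005), says that a few cells cannot move a few predictions by much. The \emph{residual scale} of $\Sigma$ is
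\[
\sigma_K(\Sigma)=\min_{Q\ K\text{-diffuse}}\ \frac1p\,\|Q'\Sigma^{1/2}\|_* .
\]
The choice $Q=I$ corresponds to a univariate filter and is always allowed. So $\sigma_K(\Sigma)\le(\tr\Sigma/p)^{1/2}$. For finely shaped data $\sigma_K(\Sigma)$ can be arbitrarily smaller, or zero. The estimator is given neither $Q$ nor $\sigma_K(\Sigma)$.

We make two assumptions, in which $C_0$ is a large and $c_0$ a small absolute constant.

\begin{assumption}\label{as:data}
The clean cases $Y_1,\dots,Y_n$ are independent $N_p(\mu,\Sigma)$, where $\Sigma$ may be singular. Each cell is independently replaced, with probability $\eps_j\le\eps$ in column $j$. The replacement values $\widetilde X_{ij}$ may depend on each other and on the clean table, but not on which cells are replaced. An adversary who sees the result then replaces at most $\delta n$ cases.
\end{assumption}

\begin{assumption}\label{as:tune}
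We have $\eps>0$, $\lambda\ge C_0\max\{K^3,\log(1/\eps)\}$ and $n\ge C_0\eps^{-1}p^4\log(p/\eps)$. With $\eta=\eps\lambda^{10}$, the trimming level is $\db=\delta+\eta\le c_0$.
\end{assumption}

\begin{remark}
For fixed $K$ one can take $\eta$ of order $\eps\log^{10}(1/\eps)$. The admissible values of $\eps$ and $\delta$ depend on neither $p$ nor $\Sigma$.
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:data} and \ref{as:tune}, the following hold with probability at least $1-\eps/p$, simultaneously for all $s>0$. Let $\ell_1,\dots,\ell_p$ be the eigenvalues of $(\Sigma+s^2I)^{-1}(\hS+s^2I)$, and put $r=\eta p\,\sigma_K(\Sigma)/s$.
\begin{enumerate}[(i)]
\item For each $u\in(0,1]$, at most $r/u^2$ of the $\ell_k$ satisfy $|\log\ell_k|>C\sqrt{\db}+u$.
\item We have
\[
\sum_k\log^2\ell_k\le C(\db p+r),\qquad D(\hS+s^2I,\Sigma+s^2I)\le C(\db p+r+r^2).
\]
\item If $r\le1$, then
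\[
\max_k|\log\ell_k|+\|(\Sigma+s^2I)^{-1/2}(\hm-\mu)\|\le C(\sqrt{\db}+\sqrt r).
\]
\end{enumerate}
\end{theorem}
\seeapp

Write $\sigma=\sigma_K(\Sigma)$. At $s=\sigma$, the squared affine invariant distance $\sum\log^2\ell_k$ is at most $C\db$ per dimension. At $s=\sqrt p\,\sigma$ the same is true of the LRT distance. At $s=p\sigma$ the relative error is at most $C\sqrt{\db}$ in every direction. The large eigenvalues of $\Sigma$ enter these bounds only through $\sigma$, and in the next result not at all.

The simulation design of Agostinelli et al.\ (2015) starts from uniformly random eigenvectors and a condition number of 100. With such eigenvectors, any spectrum can be handled.

\begin{corollary}\label{cor:haar}
Let $\Sigma=O\,\mathrm{diag}(d_1^2,\dots,d_p^2)\,O'$, where $0\le d_1\le\dots\le d_p$ are arbitrary and $O$ is a uniformly random orthogonal matrix.
\begin{enumerate}[(i)]
\item Let $\gamma\in(0,1]$, $k_0=\lceil\gamma p\rceil$ and $K=C/\gamma$. With probability at least $1-C/p$, we have $\sigma_K(\Sigma)\le(d_1+\dots+d_{k_0})/k_0$.
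\item Let $d_1>0$, $\gamma=\eps^{1/34}$, $K=C/\gamma$ and $\lambda=C_0K^3$, and let Assumptions \ref{as:data} and \ref{as:tune} hold. With probability at least $1-C/p$, all but $C\gamma p$ eigenvalues of $\Sigma^{-1}\hS$ lie within $C(\gamma+\sqrt\delta)$ of one.
\end{enumerate}
\end{corollary}

Part (ii) involves no ridge and no assumption on the eigenvalues. By Proposition \ref{prop:many}, the exceptional fraction $C\eps^{1/34}$ cannot be reduced below order $\eps$. We have not optimized the exponent.

When the residual scale vanishes, the cellwise outliers can be removed exactly. By part (i), this includes a random range of any dimension up to $(1-\gamma)p$.

\begin{corollary}\label{cor:exact}
Suppose $\sigma_K(\Sigma)=0$. On the event of Theorem \ref{thm:main},
\[
e^{-C\sqrt{\db}}\,\Sigma\preceq\hS\preceq e^{C\sqrt{\db}}\,\Sigma,\qquad\hm-\mu\in\mathrm{range}(\Sigma).
\]
Moreover, $Y_i$ is the unique minimizer of $\|X_i-y\|_1$ over $y\in\hm+\mathrm{range}(\hS)$, for every case that is neither replaced by the adversary nor atypical in the sense of Section \ref{sec:score}. A case is atypical with probability at most $\min\{\eta,2e^{-p/(4\lambda)}\}$.
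\end{corollary}

\noindent{\bf Proof:} Both corollaries are proved in Section \ref{sec:cor}.\medskip

If $p$ is much larger than $\lambda\log n$, then with high probability no case is atypical. Any THCM estimator can then be applied to the restored table, and it keeps its THCM guarantee in full.

\section{Conclusions}\label{sec:con}

Uniform relative accuracy under both ICM and THCM is possible only within the frontier \eqref{eq:frontier}, which shrinks exponentially with the dimension. Outside it, the ratio of the extreme eigenvalues is not what limits accuracy. Theorem \ref{thm:main} replaces it by the residual scale, and a sequence of convex programs attains the bound.

The result has clear limitations. The constants are large, the programs are costly, and we report no numerical experiments. The sample size is of order $p^4\log p$, so flat data sets are not covered. The error rates are not claimed to be optimal: under THCM alone, the best relative error is of order $\delta$ and not $\sqrt\delta$ (Chen, Gao and Ren, 2018). The estimator also depends on the units of the variables. We do not know whether the term $r^2$ in the LRT bound can be removed in polynomial time.

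\section{Appendix: Proofs}\label{sec:app}

\subsection{Proofs of Theorem \ref{thm:frontier} and Proposition \ref{prop:many}}

The THCM neighborhoods of two laws intersect if and only if their total variation distance is at most $\delta/(1-\delta)$. Put $f(k)=(1-\eps)^k-\eps^k$. This is positive and non-increasing in $k\ge1$, because
\[
f(k)-f(k+1)=\eps(1-\eps)\{(1-\eps)^{k-1}-\eps^{k-1}\}\ge0 .
\]

\emph{Necessity.} Let $v=(1,\dots,1)'/\sqrt p$ and $N_i=N_p(0,I-vv'+\tau_ivv')$, where $\tau_2=\kappa\tau_1$ and $\kappa>1$ is fixed. Let $H_1$ be the ICM law with $Y\sim N_1$ and $\widetilde X\sim N_2$. Define $H_2$ with the roles exchanged.

As $\tau_1\to0$, the marginals of $N_1$ and $N_2$ on any proper set of coordinates converge to the same nonsingular normal law. So the contamination patterns other than ``no cell'' and ``every cell'' contribute $o(1)$ to the total variation between $H_1$ and $H_2$. Those two patterns contribute $f(p)(N_1-N_2)$ to $H_1-H_2$. The total variation between $N_1$ and $N_2$ is less than one and depends only on $\kappa$. Hence for small $\tau_1$ the distance between $H_1$ and $H_2$ is below $f(p)$.

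If \eqref{eq:frontier} fails, the two neighborhoods therefore share a law. As $\kappa$ is arbitrary, no estimate at that law can be within a fixed LRT distance of both covariance matrices.

\emph{Sufficiency.} For $N_i=N_p(\mu_i,\Sigma_i)$ and a nonempty set $T$ of coordinates, let
\[
d_T(1,2)=\sup_u\frac{\E_{N_2}\{u'(Y-\mu_1)\}^2}{u'\Sigma_1u},
\]
where $u\neq0$ is supported on $T$. Assume \eqref{eq:frontier}. We claim that $d_T(1,2)$ and $d_T(2,1)$ are bounded over all pairs whose neighborhoods intersect. The theorem then follows by assigning to $H$ any $(\mu,\Sigma)$ with $H\in\mathscr G_{\eps,\delta}(\mu,\Sigma)$.

Suppose the claim fails along a sequence. Passing to a subsequence and relabeling, we find $T$ such that $d_T(1,2)\to\infty$ while both quantities stay bounded on every proper subset of $T$. Write $|u|_1^2$ and $|u|_2^2$ for the denominator and numerator above. Choose $u$ supported on $T$ with $|u|_1=1$ and $b=|u|_2\to\infty$. Let $\mathcal A=\{x:|u'(x-\mu_1)|\le\sqrt b\}$.

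Any ICM law $H_1$ around $N_1$ has $H_1(\mathcal A)\ge(1-\eps)^{|T|}-o(1)$. Now let $H_2$ be an ICM law around $N_2$, and condition on the contamination pattern. If no cell of $T$ is contaminated, then $u'(X-\mu_1)$ is normal with second moment $b^2$, so $\mathcal A$ has probability $O(b^{-1/2})$. If some but not all cells of $T$ are contaminated, write $u=u_a+u_b$ with $u_a$ on the clean cells and $u_b$ on the others. By minimality of $T$,
\[
b\le|u_a|_2+|u_b|_2=O(|u_a|_1+|u_b|_1)=O(2|u_a|_1+1),\qquad |u_a|_1^2=O(u_a'\Sigma_2u_a).
\]
So $u_a'Y$ has standard deviation at least a constant times $b$. It is independent of $\widetilde X$, and $\mathcal A$ again has probability $O(b^{-1/2})$.

Therefore $H_1(\mathcal A)-H_2(\mathcal A)\ge f(|T|)-o(1)\ge f(p)-o(1)$. This exceeds $\delta/(1-\delta)$ eventually, a contradiction. \qed

\medskip
\emph{Proof of Proposition \ref{prop:many}.} Take $\tau_2=\kappa^2\tau_1\to0$ and use the same law of $\widetilde X$ for both matrices. If at least $k$ cells are contaminated, the marginal of $I-P_F$ on the remaining cells is nonsingular, so such patterns contribute $o(1)$ to the total variation. The other patterns have probability at most $e^{-\eps p/8}$ by Chernoff's bound. The two neighborhoods therefore share a law $H$ for small $\tau_1$.

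The compression of $\hS(H)$ to $F$ has either $k/2$ or more eigenvalues at least $\kappa\tau_1$, or $k/2$ or more at most $\kappa\tau_1$. By the Courant--Fischer theorem, the conclusion holds with $\tau_1$ in the first case and $\tau_2$ in the second. \qed

\subsection{Comparison scores}\label{sec:score}

From now on fix a matrix $Q$ attaining $\sigma=\sigma_K(\Sigma)$. Put $A=I-Q$ and $q=2K$, so that $\|Q\|\le q$. The proof of Theorem \ref{thm:main} compares the fitted scores with artificial ones. These equal $\pm\lambda$, with the sign of the error, on every contaminated cell, and they differ from a Gaussian vector by a small vector in the range of $Q$.

We first remove the dependence on the replacement values, adapting the sign randomization of Cand\`es et al.\ (2011). Write $Y_i=\mu+\Sigma^{1/2}\xi_i$ with $\xi_i$ standard normal, and put $\tilde\xi=(\xi',1)'$. Let $\zeta_i$ be further standard normal vectors, independent of each other and of all the $\xi_i$ and $\widetilde X_i$. Declare cell $(i,j)$ contaminated when $\zeta_{ij}\sign(\widetilde X_{ij}-Y_{ij})$ exceeds the upper $\eps_j$-quantile of $N(0,1)$, with $\sign 0=1$. This reproduces the law of the data.

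Let $a$ be the upper $\eps$-quantile, so $a^2\le2\log(1/\eps)\le\lambda$. For a case not replaced by the adversary, $e_i=X_i-Y_i$ satisfies
\begin{equation}\label{eq:couple}
e_{ij}\ne0\quad\Longrightarrow\quad|\zeta_{ij}|\ge a\ \text{ and }\ \sign\zeta_{ij}=\sign e_{ij}.
\end{equation}

Call a case \emph{typical} if $(\xi,\zeta)$ lies in the open convex symmetric set $\mathcal D$ defined by
\begin{equation}\label{eq:typ}
\|\xi\|^2<\lambda p,\qquad\sum_ja\,(|\zeta_j|-a+2/a)_+<p/\lambda .
\end{equation}
By Mills' ratio, each summand exceeds $x\ge0$ with probability at most $C\eps e^{-3x/4}$. Also $P(\|\xi\|^2\ge\lambda p)\le(\sqrt2e^{-\lambda/4})^p$. The Markov and Chernoff inequalities give
\begin{equation}\label{eq:atyp}
P(\mathcal D^c)\le\min\{C\eps\lambda,\ 2e^{-p/(4\lambda)}\}.
\end{equation}
A typical $\zeta$ has fewer than $p/\lambda$ entries with $|\zeta_j|>a-1/a$.

Write $\E_{\mathcal D}$ for expectation given $\mathcal D$. We use the Poincar\'e inequality of Brascamp and Lieb (1976): under a standard normal law conditioned on a convex set, $\Var\varphi\le\E\|\nabla\varphi\|^2$ for every $C^1$ function $\varphi$.

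\begin{lemma}\label{lem:score}
Let $\mathcal U$ be the set of $(z,\zeta)$ with $\|z\|^2<18\lambda p$ and $\zeta$ as in \eqref{eq:typ}. There is an odd $C^1$ map $\nu:\mathcal U\to\R^p$, with $\|\nu\|^2\le C\lambda p$ and Lipschitz constant $C\lambda^{3/2}$, such that $g^*=z+Q\nu$ has the following properties.
\begin{enumerate}[(a)]
\item $\|g^*\|_\infty\le\lambda$, and $g_j^*=\lambda\sign\zeta_j$ whenever $|\zeta_j|\ge a$. If $z=0$ and $|\zeta_j|\le a-1/a$, then $|g_j^*|\le\lambda/2$.
\item If $T$ is a $p\times(p+1)$ matrix with $\|T\|\le3$ and $z=T\tilde\xi$, then $\E_{\mathcal D}\,\nu\nu'\preceq C\eps\lambda^5I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The construction is related to the iterated truncation of Lyubarskii and Vershynin (2010). Take odd, non-decreasing $C^1$ functions $\chi$ and $\psi$ such that
\begin{gather*}
\chi=0\text{ on }[0,a-1/a],\qquad\chi=1\text{ on }[a,\infty),\qquad\chi'\le2a,\\
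\psi(x)=x\text{ on }[0,\lambda/4],\qquad|\psi|\le\lambda/2,\qquad\psi'\le1 .
\end{gather*}
With $\chi_j=\chi(\zeta_j)$, define
\[
\Phi_j(z,\zeta,x)=\lambda\chi_j+(1-|\chi_j|)\{\psi(z_j)-\psi(x_j)\}-z_j+x_j .
\]
We shall solve $\nu=\Phi(z,\zeta,A\nu)$. A solution has
\[
g_j^*=\lambda\chi_j+(1-|\chi_j|)\{\psi(z_j)-\psi((A\nu)_j)\},
\]
which gives (a).

\emph{Existence.} Put
\[
I_0=\{j:|z_j|>\lambda/4\text{ or }|\zeta_j|>a-1/a\},\quad b=\Phi(z,\zeta,0),\quad k=|I_0|+\lfloor4\|b\|^2/\lambda^2\rfloor .
\]
The vector $b$ is supported on $I_0$, and $|b_j|\le\lambda|\chi_j|+|z_j|$. On $\mathcal U$ we therefore have $\|b\|^2\le C\lambda p$ and $k\le k^*=\lfloor Cp/\lambda\rfloor$. Since $\lambda\ge C_0K^3$, condition \eqref{eq:diffuse} gives $\theta_{3k^*}\le1/4$.

Each $\Phi_j$ is 1-Lipschitz in $x_j$, and it vanishes if $j\notin I_0$ and $|x_j|\le\lambda/4$. If $k=0$, take $\nu=0$. Otherwise consider the closed set of vectors $\nu$ with at most $k$ nonzero entries and $\|\nu\|\le2\|b\|$. For such $\nu$, any $k+1$ entries of $A\nu$ have norm at most $\|b\|/2$. So at most $\lfloor4\|b\|^2/\lambda^2\rfloor$ entries exceed $\lambda/4$ in absolute value, and
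\[
I_1=I_0\cup\{j:|(A\nu)_j|>\lambda/4\}
\]
has at most $k$ elements. The vector $\Phi(z,\zeta,A\nu)$ is supported on $I_1$ and has norm at most $3\|b\|/2$. Thus $\nu\mapsto\Phi(z,\zeta,A\nu)$ maps the set into itself. It is a contraction there, because differences have at most $2k$ nonzero entries. Let $\nu$ be its unique fixed point. It is odd in $(z,\zeta)$ by uniqueness.

\emph{Smoothness.} The derivative $\Upsilon$ of $\Phi$ in $(z,\zeta)$ has norm at most $1+4\lambda a\le C\lambda^{3/2}$, and its rows vanish outside $I_0$. Subtract the fixed point equations at two points of $\mathcal U$, restrict to the union of the two supports, and use $\theta_{2k^*}\le1/4$. This shows that $\nu$ is $C\lambda^{3/2}$-Lipschitz.

The derivative of $\Phi$ in $x$ is a diagonal matrix $\Lambda$ with entries in $[0,1]$, supported on $I_1$. The spectral radius of $\Lambda A$ is at most $1/4$, so $\nu$ is $C^1$ by the implicit function theorem. Its Jacobian satisfies $\dot\nu=\Upsilon+\Lambda A\dot\nu$, and so its rows vanish outside $I_1$. Hence $\|\dot\nu-\Upsilon\|\le\theta_k\|\dot\nu\|$, and for a unit vector $u$,
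\[
\|\dot\nu'u\|^2\le C\lambda^3\Bigl(\sum_{j\in I_0}u_j^2+\theta_k^2\Bigr).
\]

\emph{Second moment.} Let $z=T\tilde\xi$; then $(z,\zeta)\in\mathcal U$ on $\mathcal D$. Before conditioning, $z_j$ is normal with mean and standard deviation at most 3 in absolute value. Conditioning on $\mathcal D$ at most doubles nonnegative expectations. So $P(j\in I_0\mid\mathcal D)\le C\eps$ and $\E_{\mathcal D}b_j^2\le C\eps\lambda^2$, and therefore $\E_{\mathcal D}k\le C\eps p$. By Jensen's inequality, $\E_{\mathcal D}\theta_k^2\le K^2h(C\eps)\le C\eps\lambda^2$. Thus
\begin{equation}\label{eq:jac}
\E_{\mathcal D}\|\dot\nu'u\|^2\le C\eps\lambda^5 .
\end{equation}
The Poincar\'e inequality bounds the variance of $u'\nu$ by $C\eps\lambda^5$. For the mean, multiply the last column of $T$ by $x\in[0,1]$. At $x=0$ the mean is zero by oddness. By \eqref{eq:jac}, its derivative in $x$ is at most $C(\eps\lambda^5)^{1/2}$ in absolute value. This proves (b).
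\end{proof}

\subsection{Uniform bounds}\label{sec:unif}

Let $\mathcal T$ be the set of typical cases and put $\eta_0=\eps\lambda^6$. Given $T$, let $\nu_i$ and $g_i^*$ be the values from Lemma \ref{lem:score} at $(T\tilde\xi_i,\zeta_i)$.

\begin{lemma}\label{lem:unif}
There is an absolute constant $L_0$ such that the following holds with probability at least $1-\eps/p$. We have $|\mathcal T|\ge(1-\eta)n$, and for all $\|T\|\le3$, all $\Pi\in\mathcal C$ and all unit vectors $u$,
\begin{gather}
\frac1n\sum_{\mathcal T}\nu_i\nu_i'\preceq\frac{\eta_0}2I,\qquad\frac1n\sum_{\mathcal T}\Pi(g_i^*)\le\frac{L_0}2\tr\Pi,\label{eq:U1}\\
\Bigl\|\frac1n\sum_{\mathcal T}\tilde\xi_i\tilde\xi_i'-I\Bigr\|\le C\sqrt\eta,\qquad\frac1n\sum_{\mathcal T}(u'\tilde\xi_i)^4\le C.\label{eq:U2}
\end{gather}
\end{lemma}

\begin{proof}
Let $x$ stand for either $z=T\tilde\xi$ or $Q\nu$, and let $\Gamma=\E_{\mathcal D}xx'$. For symmetric $B$ with $\|B\|_F=1$, the Poincar\'e inequality gives
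\[
\E_{\mathcal D}\ip{B}{xx'-\Gamma}^2\le4\,\mathrm{Lip}(x)^2\,\|\Gamma\|\le C .
\]
Indeed, for $x=z$ both factors are bounded. For $x=Q\nu$ we have $\|\Gamma\|\le CK^2\eps\lambda^5\le C$ and $\mathrm{Lip}(x)^2\le CK^2\lambda^3$, and $K^4\eps\lambda^8\le\eta$.

Apply Bernstein's inequality to the following functions, each multiplied by the indicator of $\mathcal D$.
\begin{itemize}
\item $(u'\nu)^2$ is at most $C\lambda p$ and has mean at most $C\eps\lambda^5$.
\item $\ip{B}{xx'-\Gamma}^2$ is at most $C\lambda^4p^2$ and has mean at most $C$.
\item $(u'\tilde\xi)^2$ is at most $2\lambda p$, has bounded variance, and has mean $1+O(\sqrt{\eps\lambda})$.
\end{itemize}
Since $\lambda^4\le1/\eps$, outside probability $C\exp(-cn\eps/p^2)$ the first two averages are at most twice the stated bounds on their means, and the third is within $\sqrt\eps$ of its mean. By \eqref{eq:atyp}, the bound on $|\mathcal T|$ holds with the same probability.

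All three functions are Lipschitz in $(T,u,B)$ with constant $(p/\eps)^C$. A union bound over a net of size $\exp\{Cp^2\log(p/\eps)\}$, which Assumption \ref{as:tune} permits, makes the bounds uniform. This gives the first parts of \eqref{eq:U1} and \eqref{eq:U2}. The second part of \eqref{eq:U2} is the case $x=z$ with $T$ and $B$ of rank one.

Finally, $\Pi(g^*)\le8\Pi(z)+8\Pi(Q\nu)$ by convexity, and
\[
\Pi(x)\le2\Pi[\Gamma,\Gamma]+2\Pi[xx'-\Gamma,xx'-\Gamma].
\]
The first term is at most $C\tr\Pi$ by \eqref{eq:Pi}. For the second, diagonalize $\Pi$ as a quadratic form on symmetric matrices and apply the uniform bound to each eigenmatrix $B$. Its average is then at most $C\tr\Pi$.
\end{proof}

We set $L=10L_0$ in \eqref{eq:prog}. The rest of the argument is deterministic and takes place on the event of Lemma \ref{lem:unif}.

\subsection{The basic inequality}

Let $\mathcal G$ be the set of typical cases not replaced by the adversary, so $|\mathcal G^c|\le\db n$. Fix weights with $\sum w_i\ge(1-2\db)n$ and a solution $(g,m,M,\Pi)$ of Step I. Let $\alpha\ge1-2\db$ be the share of the total weight carried by $\mathcal G$, and let $P$ be the weighted average over $\mathcal G$. On nonnegative functions, $P\le(2/n)\sum_{\mathcal T}$.

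The weight missing from $\mathcal T$ is at most $3\db n$. So \eqref{eq:U2} and the Cauchy--Schwarz inequality give $\|P\tilde\xi\tilde\xi'-I\|\le C\sqrt{\db}$. Let $\bar\xi$ and $V$ be the mean and covariance of $\xi$ under $P$. Put $v=V^{-1/2}(\xi-\bar\xi)$ and $\tilde v=(v',1)'$, so that $P\tilde v\tilde v'=I$. Then
\[
Y-m=\tilde S\tilde v,\qquad\tilde S=[S,d],\qquad S=\Sigma^{1/2}V^{1/2},\qquad d=\mu+\Sigma^{1/2}\bar\xi-m .
\]
Regress the fitted scores on $\tilde v$, and define
\[
\tilde G=[G,\bar g]=Pg\tilde v',\qquad R=Pgg'-\tilde G\tilde G'\succeq0,\qquad Z=\tilde S-M\tilde G .
\]
The constraint $E_wgg'\preceq I$ gives $\alpha\|\tilde G\|^2\le1$ and $\alpha\|R\|\le1$. The constraint $E_wg=0$ and Cauchy--Schwarz give $\|\bar g\|\le C\sqrt{\db}$. By the fourth moment constraint, the cases outside $\mathcal G$ contribute at most $\sqrt{2\db L}\,I$ to $E_wgg'$. Hence \eqref{eq:slack} can be written as
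\begin{equation}\label{eq:N}
M(I-N)=\alpha M(GG'+R),\qquad\text{where }N\succeq0\text{ and }\|N\|\le C\sqrt{\db}\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\beta_0=96\eta_0qp\sigma$. For every $p\times(p+1)$ matrix $U$ with $\|U\|\le1$,
\begin{equation}\label{eq:basic}
P\Pi(g)+\tfrac12\ip MR+\ip UZ-\ip M{UU'}\le4L_0\tr\Pi+\beta_0 .
\end{equation}
\end{lemma}

\begin{proof}
Take $z=(\tilde G+U)\tilde v$. This equals $T\tilde\xi$ for a matrix $T$ with $\|T\|\le3$. Let $g^*=z+Q\nu$ be the comparison score. For $i\in\mathcal G$, property (a) and \eqref{eq:couple} give $g_i^{*\prime}e_i=\lambda\|e_i\|_1\ge g_i'e_i$. Since $g_i$ attains the maximum in \eqref{eq:rho}, the cell errors drop out:
\[
\Pi(g)+\tfrac12g'Mg-g'\tilde S\tilde v\ \le\ \Pi(g^*)+\tfrac12g^{*\prime}Mg^*-g^{*\prime}\tilde S\tilde v .
\]
Average this under $P$, writing $g^*=\tilde G\tilde v+\Delta$ with $\Delta=U\tilde v+Q\nu$. The quantity $\frac12\ip M{\tilde G\tilde G'}-\ip{\tilde G}{\tilde S}$, which carries the large eigenvalues of $\Sigma$, appears on both sides and cancels. What remains is
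\[
P\Pi(g)+\tfrac12\ip MR\le P\Pi(g^*)-\ip UZ-\ip{P\nu\tilde v'}{Q'Z}+\tfrac12P\Delta'M\Delta .
\]
By \eqref{eq:U1}, $P\Pi(g^*)\le L_0\tr\Pi$, $\|P\nu\tilde v'\|\le\sqrt{\eta_0}$, and
\[
\tfrac12P\Delta'M\Delta\le\ip M{UU'}+\eta_0\tr(Q'MQ).
\]
Put $J=\|Q'M\|_*$, so that $\tr(Q'MQ)\le qJ$. We have shown that, for every $U$, the left side of \eqref{eq:basic} is at most
\[
\beta:=L_0\tr\Pi+\sqrt{\eta_0}\,\|Q'Z\|_*+\eta_0qJ .
\]
It remains to bound $\beta$, and we do so by applying this inequality to particular $U$.

The choice $U=0$ gives $\ip MR\le2\beta$. Next take $U=xQU_0$, where $0<x\le1/q$, $\|U_0\|\le1$ and $\ip{U_0}{Q'Z}=\|Q'Z\|_*$. This gives
\begin{equation}\label{eq:QZ}
\|Q'Z\|_*\le\beta/x+xqJ .
\end{equation}
With $x=2\sqrt{\eta_0}$ we obtain
\begin{equation}\label{eq:beta}
\beta\le2L_0\tr\Pi+6\eta_0qJ .
\end{equation}

To bound $J$, multiply \eqref{eq:N} by $Q'$. We have $MG=S-Z_1$, where $Z_1$ consists of the first $p$ columns of $Z$. Since $\alpha\|G\|\le1$,
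\[
J/2\le\|Q'S\|_*+\|Q'Z\|_*+\alpha\|Q'MR\|_* .
\]
The first term is at most $2p\sigma$. The second is at most $8q\beta+J/8$, by \eqref{eq:QZ} with $x=1/(8q)$. The third is at most
\[
\alpha\|Q'M^{1/2}\|_F\|M^{1/2}R\|_F\le\sqrt{qJ\ip MR}\le\sqrt{2qJ\beta}\le J/8+4q\beta .
\]
Hence $J\le8p\sigma+48q\beta$. Assumption \ref{as:tune} gives $288\eta_0q^2\le1/2$. Substituting in \eqref{eq:beta} yields $\beta\le4L_0\tr\Pi+\beta_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step II finds a small multiplier.} Suppose an iterate has $L_0\tr\Pi>\beta_0$. By \eqref{eq:basic} with $U=0$ and by \eqref{eq:slack},
\[
\alpha P\Pi(g)\le5L_0\tr\Pi=\tfrac12E_w\Pi(g).
\]
So the update \eqref{eq:update} removes no more weight from $\mathcal G$ than from $\mathcal G^c$. As long as all iterates are of this kind, the total weight removed is at most $2|\mathcal G^c|\le2\db n$, and the procedure continues. It cannot continue for ever, so some iterate has $L_0\tr\Pi\le\beta_0$. The selected iterate then has this property too. For it, the right side of \eqref{eq:basic} is at most
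\[
\beta_1=5\beta_0\le C\eps\lambda^7p\sigma .
\]

\emph{Part (i).} Let $W=(M^2+s^2I)^{1/2}$, so that $W\succeq M$ and $W\succeq sI$. Let $W^{-1}Z=\sum t_ka_kb_k'$ be a singular value decomposition, and take $U=\frac12\sum\min(t_k,1)a_kb_k'$ in \eqref{eq:basic}. Then
\[
\ip UZ-\ip M{UU'}\ge\tfrac14\sum_k\min(t_k,1)\,t_k\,a_k'Wa_k .
\]
Also $M^2W^{-2}\preceq M/(2s)$ and $\ip MR\le2\beta_1$. Therefore
\begin{equation}\label{eq:two}
\sum_k\min(t_k,t_k^2)\le\frac{4\beta_1}s,\qquad\|W^{-1}MR^{1/2}\|_F^2\le\frac{\beta_1}s .
\end{equation}
Consider the $p\times3p$ matrices
\[
\Xi=W^{-1}[\,S,\ 0,\ sI\,],\qquad\Xi_0=W^{-1}[\,MG,\ MR^{1/2},\ sI\,].
\]
By \eqref{eq:N}, $M(GG'+R)M=\alpha^{-1}M(I-N)M$, so $\|\Xi_0\Xi_0'-I\|\le C\sqrt{\db}$. The difference $\Xi-\Xi_0$ is $[W^{-1}Z_1,\,-W^{-1}MR^{1/2},\,0]$. By \eqref{eq:two} it has at most $20\beta_1/(su^2)$ singular values above $u\in(0,1]$. By Weyl's inequalities, all but twice that many singular values of $\Xi$ lie within $u+C\sqrt{\db}$ of one.

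The squared singular values of $\Xi$ are the eigenvalues of $(\hS+s^2I)^{-1}(SS'+s^2I)$, and $SS'$ lies between $(1\pm C\sqrt{\db})\Sigma$. After rescaling $u$, we conclude that
\begin{equation}\label{eq:count}
\#\{k:|\log\ell_k|>C\sqrt{\db}+u\}\le r_0/u^2,\qquad r_0=C\beta_1/s\le r/\lambda^2 .
\end{equation}
This proves (i).

\emph{Part (ii).} Let $x_1\ge\dots\ge x_p$ be the values $|\log\ell_k|$ in decreasing order. For $j>r_0$, \eqref{eq:count} gives $x_j\le C\sqrt{\db}+\sqrt{r_0/j}\le2$. Separating the terms with $r_0/j\le\db$, and using $\log(1/\db)\le\lambda$,
\[
\sum_{j>r_0}x_j^2\le C\db p+Cr_0\{1+\log(1/\db)\}\le C(\db p+r).
\]
For $j\le r_0$ we change the ridge. If $\kappa\ge1$ and $B\succeq0$, then
\[
B+s^2I\preceq B+\kappa^2s^2I\preceq\kappa^2(B+s^2I).
\]
So replacing $s$ by $\kappa s$ moves each ordered $\log\ell_k$ by at most $2\log\kappa$. Applying \eqref{eq:count} at $\kappa s$ with $u=1$ and letting $\kappa\downarrow r_0/j$, we get $x_j\le2+2\log(r_0/j)$. Hence
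\[
\sum_{j\le r_0}x_j^2\le Cr_0,\qquad\sum_{j\le r_0}e^{x_j}\le Cr_0^2 .
\]
Finally, $\ell-1-\log\ell$ is always at most $e^{|\log\ell|}$, and it is at most $C\log^2\ell$ when $|\log\ell|\le2$. Both bounds in (ii) follow.

\emph{Part (iii).} If $r\le1$ then $r_0<1$, and the bound on $x_1$ above gives the first term. In particular $W^2\preceq e^2(\Sigma+s^2I)$. The last column of $Z$ is $d-M\bar g$, so \eqref{eq:two} gives
\[
\|W^{-1}d\|\le\|W^{-1}Z\|+\|\bar g\|\le C(\sqrt r+\sqrt{\db}).
\]
Since $\hm-\mu=\Sigma^{1/2}\bar\xi-d$ and $\|\bar\xi\|\le C\sqrt{\db}$, the location bound follows. \qed

\subsection{Proofs of the corollaries}\label{sec:cor}

\emph{Corollary \ref{cor:haar}(i).} Let $F$ be the span of the first $k_0$ columns of $O$, and put $Q=(p/k_0)P_F$. Then $\|Q'\Sigma^{1/2}\|_*/p=(d_1+\dots+d_{k_0})/k_0$. We verify \eqref{eq:diffuse} by the usual net argument (Baraniuk et al., 2008).

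For a fixed unit vector $u$, concentration on the sphere gives $P(|u'Qu-1|>t/\gamma)\le2e^{-cpt^2}$. The unit spheres of all coordinate subspaces of dimension $\min(2k,p)$ have $1/4$-nets of total size at most $\exp\{Ck\log(ep/k)\}$. Every $k\times k$ submatrix of $I-Q$ lies inside a principal submatrix of that dimension. Taking $t=C\sqrt{h(k/p)}$, we get $\theta_k\le(C/\gamma)\sqrt{h(k/p)}$ outside probability $\exp\{-2k\log(ep/k)\}$. These probabilities sum to at most $C/p$.

\emph{Corollary \ref{cor:haar}(ii).} Here $\eta=C\gamma^4$ and $\sigma\le d_{k_0}$. Apply Theorem \ref{thm:main}(i) with $s=\gamma d_{k_0}$ and $u=\gamma$, so that $r/u^2\le C\gamma p$. On a subspace of codimension at most $C\gamma p$, the quadratic forms of $\hS+s^2I$ and $\Sigma+s^2I$ then agree up to a factor $1\pm C(\gamma+\sqrt\delta)$. On the span of the eigenvectors with index at least $k_0$, we have $s^2\|x\|^2\le\gamma^2x'\Sigma x$. On the intersection of these two subspaces, the forms of $\hS$ and $\Sigma$ agree up to a factor of the same kind. The Courant--Fischer theorem completes the proof. \qed

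\medskip
\emph{Corollary \ref{cor:exact}.} Now $r=0$ for every $s$, and letting $s\to0$ in Theorem \ref{thm:main}(iii) gives the first two statements. The probability bound is \eqref{eq:atyp}.

Let $i\in\mathcal G$ and $x\in\mathrm{range}(\Sigma)$. Take $g^*=Q\nu$ from Lemma \ref{lem:score} with $z=0$. Since $Q'\Sigma^{1/2}=0$, we have $g^{*\prime}x=0$. Let $I_2=\{j:|\zeta_{ij}|>a-1/a\}$, which contains the support of $e_i$. Property (a) and \eqref{eq:couple} give
\[
\|e_i-x\|_1\ge\frac1\lambda g^{*\prime}(e_i-x)+\frac12\sum_{j\notin I_2}|x_j|=\|e_i\|_1+\frac12\sum_{j\notin I_2}|x_j| .
\]
So any minimizing $x$ is supported on $I_2$, which has fewer than $p/\lambda$ elements. As $x=A'x$, we get $\|x\|\le\|x\|/4$, and hence $x=0$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Agostinelli, C., Leung, A., Yohai, V.J. and Zamar, R.H. (2015). Robust estimation of multivariate location and scatter in the presence of cellwise and casewise contamination. \emph{TEST} 24, 441--461. arXiv:1406.6031.
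\item Alqallaf, F., Van Aelst, S., Yohai, V.J. and Zamar, R.H. (2009). Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37, 311--331.
\item Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 253--263.
\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 366--389.
\item Cand\`es, E.J., Li, X., Ma, Y. and Wright, J. (2011). Robust principal component analysis? \emph{J. ACM} 58(3), article 11.
\item Cand\`es, E.J. and Tao, T. (2005). Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 4203--4215.
\item Centofanti, F., Hubert, M. and Rousseeuw, P.J. (2025). Cellwise and casewise robust covariance in high dimensions. arXiv:2505.19925.
\item Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.
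\item Chen, Y., Xu, H., Caramanis, C. and Sanghavi, S. (2016). Matrix completion with column manipulation: near-optimal sample-robustness-rank tradeoffs. \emph{IEEE Trans. Inform. Theory} 62, 503--526.
\item Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. and Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. \emph{SIAM J. Comput.} 48, 742--864.
\item Ghosh, A., Agostinelli, C. and Basu, A. (2026). A composite divergence approach to robust multivariate estimation under cellwise and casewise contamination. arXiv:2608.18914.
\item Huber, P.J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.
\item Hubert, M., Raymaekers, J. and Rousseeuw, P.J. (2026). Cellwise outliers. arXiv:2604.14182.
\item Kothari, P.K. and Steurer, D. (2017). Outlier-robust moment-estimation via sum-of-squares. arXiv:1711.11581.
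\item Leung, A., Yohai, V.J. and Zamar, R.H. (2017). Multivariate location and scatter matrix estimation under cellwise and casewise contamination. \emph{Comput. Statist. Data Anal.} 111, 59--76.
\item Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. \emph{Proc. ICML}. arXiv:2002.04137.
\item Loh, P.-L. and Tan, X.L. (2018). High-dimensional robust precision matrix estimation: cellwise corruption under $\eps$-contamination. \emph{Electron. J. Stat.} 12, 1429--1467.
\item Lyubarskii, Y. and Vershynin, R. (2010). Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56, 3491--3501.
\item Massias, M., Fercoq, O., Gramfort, A. and Salmon, J. (2018). Generalized concomitant multi-task lasso for sparse multimodal regression. \emph{Proc. AISTATS}.
\item Pacreau, G. and Lounici, K. (2023). Robust covariance estimation with missing values and cell-wise contamination. arXiv:2306.00752.
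\item Raymaekers, J. and Rousseeuw, P.J. (2023). Challenges of cellwise outliers. arXiv:2302.02156.
\item Raymaekers, J. and Rousseeuw, P.J. (2024). The cellwise minimum covariance determinant estimator. \emph{J. Amer. Statist. Assoc.} arXiv:2207.13493.
\item Xu, H., Caramanis, C. and Sanghavi, S. (2012). Robust PCA via outlier pursuit. \emph{IEEE Trans. Inform. Theory} 58, 3047--3064.
\end{list}}

\end{document}
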